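# The Exponential Rate of Markovian Coupling for the Jerrum-Sinclair Chain on Dense Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar and Ramesh gave a bipartite graph on $n+n$ vertices on which the Jerrum-Sinclair chain mixes rapidly, although every Markovian coupling needs time $c^n$ for some $c>1$. We find the exact value of $c$ for random graphs. For fixed $p\in(0,1)$, with high probability over $G(n,n,p)$, the fastest Markovian coupling takes time $e^{(I(p)+o(1))n}$, where $I(p)$ is an explicit integral. For $p=1/2$ the base is about $2.31$. We also obtain the exact rate for Broder's one-sided chain, for which Kumar and Ramesh left the existence of an exponential lower bound open.

We then determine how dense a graph must be for the obstruction to vanish. For $d\le n/2$, the Jerrum-Sinclair chain has polynomial time Markovian couplings on all graphs of minimum degree at least $n-d$ if and only if $d=O(\log n)$.

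## 1 Introduction

Broder [3] proposed sampling the perfect matchings of a bipartite graph of minimum degree at least $n/2$ by a random walk on perfect and near perfect matchings. His analysis used a coupling, in which Mihail [14] found an error. Jerrum and Sinclair [11] used conductance to prove rapid mixing of a variant of the walk, both on these dense graphs and on random graphs. Kumar and Ramesh [12] then showed that on a suitable graph every Markovian coupling of the Jerrum-Sinclair chain takes exponential time.

**Earlier Work.** The theorem of [12] is limited in three ways.

- It does not identify the exponential rate. The unoptimised constants of the conference version give a base below $1.0001$.
- Its graph has degrees at least $\alpha n$ and codegrees at most $\alpha n/2$, with $\alpha<1/2$. It therefore does not address Broder's dense graphs.
- Its proof does not cover Broder's chain, in which swaps are made on one side only. Kumar and Ramesh ask whether the result extends to that chain.

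Guruswami [6] gives an exposition of the theorem. We know of no published improvement in any of these respects.

Other limitations of Markovian couplings appear in Burdzy and Kendall [4], and in the quadratic lower bound for random transpositions (see [2]). Hayes and Vigoda [9] used a non-Markovian coupling to improve the bounds for colourings. Finding the fastest Markovian coupling is a control problem [15]. It has been solved for a few highly symmetric chains, such as the walk on the hypercube [5].

**Our Results.** Let $\tau$ be the time at which the two coupled copies first meet, and let $\pi$ be the uniform distribution. Couplings may be Time-Variant, that is, they may depend on the whole past.

Fix $p\in(0,1)$ and put $q=1-p$. For $\rho\ge0$ and $0\le z\le1$, define
$$A(z)=1-qz^2-pq^2z(1-z),\qquad g(\rho,z)=p\rho-qz(1+z)+\frac{pq^2z^2\rho}{A(z)+(1+p)\rho}.$$
For Broder's chain, omit the last term of $g$. In either case $g(\cdot,z)$ has a unique root $\rho(z)\ge0$, and we set
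$$I(p)=\int_0^1\frac{\rho(z)}{1+\rho(z)}\,\frac{dz}{z}.$$

**Theorem 1** *Fix $p\in(0,1)$ and $\epsilon>0$. With probability $1-o(1)$, the random bipartite graph $G(n,n,p)$ has the following properties, for the Jerrum-Sinclair chain and for Broder's chain, each with its own $I(p)$.*

1. *Every Markovian coupling started from $\pi_1\times\pi$, for any distribution $\pi_1$, has $\Pr[\tau\le e^{(I(p)-\epsilon)n}]=o(1)$.*
2. *Some Markovian coupling has $E\tau\le e^{(I(p)+\epsilon)n}$ from every pair of states.*

For Broder's chain,
$$I(p)=\int_0^1\frac{q(1+z)\,dz}{p+qz(1+z)},\qquad I(1/2)=\frac{\ln 3}{2}+\frac{\pi}{6\sqrt3}\approx0.852 .$$
The rate for the Jerrum-Sinclair chain is strictly smaller. Numerical integration gives $I(1/2)\approx0.839$.

**Theorem 2** *There are absolute constants $C,c>0$ for which the following hold for the Jerrum-Sinclair chain.*

1. *If $n$ is large and $C\ln n\le d\le n/2$, there is a graph of minimum degree at least $n-d$ on which every Markovian coupling started from $\pi_1\times\pi$ has $\Pr[\tau\le e^{cd}]=o(1)$.*
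2. *For every $\epsilon>0$ there is $\delta>0$ such that, for large $n$ and $d\le\delta n$, every graph of minimum degree at least $n-d$ has a Markovian coupling with $E\tau\le n^Ce^{(3/2+\epsilon)d}$ from every pair of states.*
3. *Part 2 is false if $3/2$ is replaced by a smaller constant.*

So for this chain, a proof of the kind Broder attempted exists for minimum degree $n-O(\log n)$, and for no smaller minimum degree.

**Bounding a Single Step.** From [12] we take the idea of tracking the distance between the two matchings together with whether their unmatched vertices agree. We measure distance after adding a virtual vertex to each side. The distance then cannot fall while the unmatched vertices agree.

To obtain exact constants, we regard one step of a coupling as a transportation problem and give matching primal and dual solutions. The primal solution uses the familiar "same position" and "same card" couplings for shuffles (see [1, 2]). It also pairs certain left moves of one copy with right moves of the other. These pairs produce the last term of $g$.

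**Bounding the Coupling Time.** We pass from single steps to long times with exponential martingales, as in standard drift analysis [7]. The difficulty is that the coupling knows the graph and has exponential time in which to steer the matchings into atypical positions. We show that every pair of matchings is typical outside a small set of vertices, and that keeping an unmatched vertex in this set costs more than it gains.

**Road-map.** Section 2 has the definitions, and Section 3 the properties of the random graph. Section 4 analyses the coupling chain over short blocks of time. Sections 5 and 6 prove Theorems 1 and 2.

## 2 Preliminaries

Let $G=(V_1,V_2,E)$ have $n+n$ vertices and $m\ge2n$ edges. Write $N(v)$ for the neighbourhood of $v$, and $\Omega$ for the set of perfect and near perfect matchings. The partner of $v$ in $x$ is $x(v)$. A near perfect matching has a *left hole* in $V_1$ and a *right hole* in $V_2$.

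### 2.1 The Two Chains

The moves available at a perfect matching are the *deletions* of its edges. At a near perfect matching $x$ with holes $a\in V_1$ and $b\in V_2$, they are as follows.

- The *addition* of $(a,b)$, if this is an edge.
- For each $v\in N(a)\setminus\{b\}$, the *left swap* with *target* $v$. It removes $(x(v),v)$ and inserts $(a,v)$. The *new hole* is $x(v)$.
- The *right swaps*, defined symmetrically.

The Jerrum-Sinclair chain makes each available move with probability $r=1/(2m)$ and otherwise stays put. By *Broder's chain* we mean its one-sided version, as described in [12], in which right swaps are rejected. A side is *active* if the chain makes swaps on it. Both chains are symmetric, and each state has at most $2n$ moves.

### 2.2 Markovian Couplings

A *Markovian coupling* is a process $(X_t,Y_t)$ in which, given the joint history, each coordinate takes a step of the chain. A step in which some copy moves is a *jump*. Its *outcome* is the move or pair of moves made. Each available move has conditional probability $r$, so a jump has probability at most $4nr\le1$.

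A *pairing* is a partial matching between the moves of $x$ and the moves of $y$. It defines a step of a coupling, in which each pair and each unpaired move is the outcome with probability $r$. Under the empty pairing, any prescribed sequence of $k$ moves is carried out in the next $k$ steps with probability $r^k$. We call this *forcing* the moves.

Our couplings consist of repeated *attempts*. If an attempt from any pair has expected duration at most $t$, and makes the copies meet with probability at least $s$, then $E\tau\le t/s$.

### 2.3 Pairs of Matchings

Add virtual vertices $*_1$ and $*_2$ to $V_1$ and $V_2$. Extend $x$ to a perfect matching $x^+$ by adding $(*_1,*_2)$ if $x$ is perfect, and $(a,*_2),(*_1,b)$ if $x$ has holes $a,b$. Define the *distance*
$$\Phi(x,y)=|x^+\setminus y^+|.$$
A move replaces two edges of $x^+$, so a jump changes $\Phi$ by at most $4$.

The edges of $x\cap y$ are *common*, and the other edges of $x$ and $y$ are *private*. A swap or deletion is called common or private according to the edge of $G$ that it removes.

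A swap is *generic* if the removed edge contains no hole of the other copy and the inserted edge does not belong to the other copy. All common swaps are generic, and each copy has at most six non-generic swaps.

Now let $x$ and $y$ both be near perfect. A side is *aligned* if their holes on that side coincide, and *split* otherwise. Thus
$$\Phi(x,y)=|x\setminus y|+\#\{\text{split sides}\}.\tag{1}$$
The *type* of the pair is the number of split active sides. A swap is *twinned* if the other copy has a swap with the same new hole. In a pair of type 2, a common edge is *crossed* if each copy can remove it by exactly one swap and these two swaps are on opposite sides.

## 3 Properties of the Random Graph

In Sections 3 to 5, $G=G(n,n,p)$ and constants may depend on $p$.

**Lemma 1** *With probability $1-o(1)$, the following hold.*

1. *Every degree is $pn+O(n^{0.9})$.*
2. *Any $x\in\Omega$ can be turned into any $y\in\Omega$ by at most $2\Phi(x,y)+30$ moves, none of them a right swap.*
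3. *For each fixed $\kappa<1$, we have $\max_x\pi\{y:\Phi(x,y)\le\kappa n\}=o(1)$.*

**Proof:** Part 1 follows from Chernoff's bound.

With probability at least $1-4^nq^{p^2n^2/4}$, any two sets of size at least $pn/2$ on opposite sides span an edge. Suppose $x$ has non-adjacent holes $a,b$. An edge between $x(N(a))$ and $x(N(b))$ gives an augmenting path with at most five edges. So every state can be made perfect by at most two left swaps and an addition.

An alternating cycle of length $2j$ between two perfect matchings is unwound by a deletion, $j-1$ left swaps and an addition. Hence $6+2(\Phi+12)$ moves suffice for part 2.

At most $2^{n+1}\lfloor\kappa n\rfloor!$ states lie within distance $\kappa n$ of $x$. Janson [10] proved that, for fixed $p$, the number of perfect matchings divided by $n!\,p^n$ has a log-normal limit. So $|\Omega|\ge n!\,p^n/n$ with probability $1-o(1)$, and part 3 follows. ∎

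**Lemma 2** *With probability $1-o(1)$, every pair $(x_0,y_0)$ has a set $Z$ of $O(n^{1/4})$ vertices with the following property. Put $\phi=\min(\Phi(x_0,y_0)/n,1)$. Let $(x,y)$ be a pair of near perfect matchings obtained from $(x_0,y_0)$ by at most $3\sqrt n$ moves. Then the counts below hold up to an error $O(n^{0.9})$.*

1. *On a side with no hole in $Z$, each copy has $\phi p^2n$ twinned and $\phi pqn$ untwinned private swaps.*
2. *On a split side with no hole in $Z$, each copy has $(1-\phi)p^2n$ twinned and $(1-\phi)pqn$ untwinned common swaps.*
3. *If the type is 2 and no hole is in $Z$, there are $2(1-\phi)p^2q^2n$ crossed edges.*

**Proof:** Fix arbitrary bijections $\sigma,\sigma':V_1\to V_2$, and write $\sim$ for adjacency. For a quadruple of distinct vertices $a,a'\in V_1$ and $b,b'\in V_2$, consider five families of bit vectors:

- $(a\sim\sigma c,\ a'\sim\sigma c,\ b\sim c,\ b'\sim c)$, indexed by the $c$ with $\sigma c=\sigma'c$;
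- $(a\sim\sigma c,\ a'\sim\sigma'c)$ and $(a\sim\sigma c,\ a\sim\sigma'c)$, indexed by the $c$ with $\sigma c\ne\sigma'c$;
- the last two families with the sides exchanged.

Call the quadruple *bad* if, in some family, the number of occurrences of some pattern differs by more than $n^{0.9}$ from the number expected for independent bits of mean $p$.

Take $k=\lceil n^{1/4}\rceil$ disjoint quadruples. From each family discard the $O(k)$ vectors that involve a potential edge with both ends in the union of the quadruples. Each remaining vector has independent bits, and different quadruples now depend on disjoint sets of potential edges.

Each count depends on at most $4n$ potential edges, and changes by at most $2$ when one of them is flipped. By the bounded differences inequality [13], it deviates from its mean by $n^{0.9}/2$ with probability $e^{-\Omega(n^{0.8})}$. So all $k$ quadruples are bad with probability $e^{-\Omega(n^{1.05})}$.

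There are at most $(n!)^2n^{4k}$ choices of bijections and quadruples. Hence, with probability $1-o(1)$, no pair $\sigma,\sigma'$ has $k$ disjoint bad quadruples.

Complete $x_0$ and $y_0$ to bijections by joining the two holes of each. Let $Z$ be the union of a maximal disjoint family of bad quadruples. No quadruple outside $Z$ is bad. The stated counts are sums of pattern counts for such quadruples, up to an error $O(\sqrt n)$ caused by the moves and the holes. ∎

Until the end of Section 5, we fix a graph with these properties and take $n$ large.

## 4 The Coupling Chain

The next lemma holds in every graph.

**Lemma 3** *Let $x,y$ be near perfect. An outcome made of generic swaps is of one of six kinds. In kinds (a) to (e), both copies swap on the same side.*

| Kind | Side before | The two swaps | Side after | Change in $\Phi$ |
|---|---|---|---|---|
| (a) | aligned | remove the same common edge | aligned | $0$ |
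| (b) | aligned | private, same target | split | $0$ |
| (c) | aligned | private, same new hole | aligned | $0$ |
| (d) | split | remove the same common edge | aligned | $0$ |
| (e) | split | private, same new hole | aligned | $-1$ |

*In the remaining kind (f), every side on which a swap is made ends up split. The distance then rises by the number of distinct common edges removed plus the number of newly split sides.*

**Proof:** Generic swaps create a common edge only if they insert the same edge. This means that they have the same target on an aligned side. A side on which a generic swap is made ends up aligned only if both copies swap to the same new hole. These possibilities are exactly (a) to (e). The changes in distance follow from (1). ∎

**The Greedy Pairing.** For near perfect $x,y$, pair their generic swaps by the following rules, in order. All other moves are left unpaired.

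1. On an aligned side, pair swaps with the same target.
2. On a split side, pair swaps with the same new hole.
3. In type 2, pair the two swaps at each crossed edge.
4. Pair as many of the remaining common swaps as possible.

### 4.1 Choosing the Weights

Note that $A(z)-p=q(1-z)(1+z-pqz)\ge0$. So $g$ is strictly increasing and unbounded in $\rho$, and $g(0,z)\le0$.

The function $g$ is also strictly decreasing in $z$. This is clear for Broder's chain. For the other chain, put $Q=A+(1+p)\rho$. We have $\rho/Q\le1/(1+p)$, $\rho/Q^2\le1/(4p)$ and $-A'\le3$, so
$$\partial_zg=pq^2\rho\Big(\frac{2z}{Q}-\frac{z^2A'}{Q^2}\Big)-q(1+2z)\le qz+\frac{3q}4-q(1+2z)<0 .$$

Hence $z\mapsto\rho(z)/(1+\rho(z))$ is an increasing homeomorphism from $[0,1]$ onto an interval $[0,\phi^*]$, with $\phi^*<1$. Let $z(\phi)$ be its inverse, extended by $z(\phi)=1$ for $\phi\ge\phi^*$. Put $\theta(\phi)=-\ln z(\phi)$. Computing the area under $\theta$ by horizontal slices gives
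$$\int_0^{\phi^*}\theta(\phi)\,d\phi=I(p).\tag{2}$$
This is finite because $\rho(z)\le2qz/p$.

We shall give a pair the weight $z^\Phi\omega$, where $\omega=\lambda,1,\mu$ for types $0,1,2$ respectively, and $\omega=1$ if either copy is perfect. Define
$$\Delta_1=\phi p^2\Big(\frac\lambda z-1\Big)+(1-\phi)\big[p^2(\lambda-1)-pq(1-z^2)\big]+\phi p(\mu-1),$$
$$\Delta_2=2\phi p^2\Big(\frac1{z\mu}-1\Big)+2(1-\phi)\Big[p^2\Big(\frac1\mu-1\Big)-pq(1-z^2)+p^2q^2z(1-z)\Big].$$
For Broder's chain we always take $\mu=1$ and disregard $\Delta_2$.

**Lemma 4** *Let $0<\phi\le1$.*

1. *If $z(\phi)<z<1$, there are $\lambda>1$ and $1\le\mu<1/z$ with $\Delta_1,\Delta_2<0$.*
2. *If $0<z<z(\phi)$, there are $0<\lambda<1$ and $\mu>0$ with $\Delta_1,\Delta_2>0$.*

**Proof:** Put
$$F=\phi p^2(1/z-1)-(1-\phi)pq(1-z^2),$$
$$S=\phi p^2/z+(1-\phi)p^2,\qquad R=(1-\phi)p^2q^2z(1-z).$$
Then $\Delta_1=F+S(\lambda-1)+\phi p(\mu-1)$ and $\Delta_2=2[F+R+S(1/\mu-1)]$. By continuity it suffices to obtain the strict inequalities at $\lambda=1$.

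Let $M=S-F-R=p^2+(1-\phi)p(A-p)$. Put $\Gamma=F$ for Broder's chain, and $\Gamma=F+\phi pR/(M+\phi p)$ for the Jerrum-Sinclair chain. For $\phi<1$ and $\rho=\phi/(1-\phi)$ we have $M+\phi p=(1-\phi)pQ$. Substitution gives
$$\Gamma=(1-\phi)\,p\,\frac{1-z}{z}\,g(\rho,z).$$
For $\phi=1$ we have $\Gamma=F>0$. So $\Gamma<0$ in case 1 and $\Gamma>0$ in case 2. This settles Broder's chain.

For the Jerrum-Sinclair chain, $\Delta_2$ decreases strictly in $\mu$ and vanishes at $\mu_0=S/M$. At $\lambda=1$ and $\mu=\mu_0$, we have $\Delta_1=\Gamma(M+\phi p)/M$.

In case 2, take $\mu$ slightly below $\mu_0$. In case 1 we have $\phi<1$, so $zS<p^2\le M$ and $\mu_0<1/z$. Also $\Delta_1=F\le\Gamma<0$ at $\lambda=\mu=1$. Take $\mu$ slightly above $\max(1,\mu_0)$. ∎

A choice of $\lambda,\mu$ remains valid in a neighbourhood of $(\phi,z)$. On a compact set, finitely many choices therefore suffice, and the inequalities hold with a uniform margin.

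### 4.2 Bounds for a Block of Jumps

Put $L=\lfloor\sqrt n\rfloor$. Consider a block of time starting at a pair at distance $i$. Take $Z$ and $\phi$ from Lemma 2 for this pair, and keep them fixed during the block.

A move is *regular* if it is a generic swap whose new hole is outside $Z$, or a deletion of an edge disjoint from $Z$. Only $O(n^{1/4})$ available moves are irregular. An outcome is regular if all its moves are.

**Lemma 5** *Let $\mathcal K$ be a compact set of points $(\phi,z)$ as in Lemma 4(1). There is $c>0$ such that, for any Markovian coupling and any history with $(\phi,z)\in\mathcal K$, the distance $i'$ after the next $L$ jumps satisfies*
$$E\,z^{i'-i}\le e^{-c\sqrt n}.$$

**Proof:** Take $\lambda,\mu$ from Lemma 4(1). Let $\nu$ be the number of perfect copies plus the number of holes that lie in $Z$ on active sides, counted for each copy separately. Put
$$W=z^\Phi\,\omega\,B^\nu,$$
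with a constant $B$ chosen below.

The *ratio* of an outcome is the factor by which it multiplies $W$. The *drift* is $E[W'/W-1]/(nr)$ for one step. We show that the drift is below a negative constant throughout the block. Ratios are bounded, so irregular outcomes contribute $o(1)$.

We use the easy direction of transportation duality. Give each move a bounded *price*, so that for every regular outcome the ratio minus $1$ is at most the total price of its moves. Each move has probability $r$. So the drift is at most $1/n$ times the sum of all prices, plus $o(1)$.

*Type 0, with $\nu=0$.* Kinds (a) and (c) have ratio $1$. Kinds (b) and (f) have ratio at most $1/\lambda$, since $z\mu<1$. An untwinned private left swap of $x$ can occur only in the latter two kinds. By Lemma 2, the drift is at most $-\phi pq(1-1/\lambda)+o(1)$.

*Type 1, with $\nu=0$.* Use the following prices, and price $0$ for all other moves.

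| Swap | Price |
|---|---|
| split side, twinned, private | $(\lambda/z-1)/2$ |
| split side, twinned, common | $(\lambda-1)/2$ |
| split side, untwinned, common | $(z^2-1)/2$ |
| aligned side, private | $(\mu-1)/2$ |

The price condition is an equality for kinds (a), (b), (d) and (e). It holds for (c) because $\mu\ge1$.

Only the third price is negative, and two swaps with this price remove different edges. So an outcome of kind (f) containing $j$ such swaps has ratio at most $z^j$. For $j=0,1,2$,
$$z^j-1\le j(z^2-1)/2.\tag{3}$$
By Lemma 2 the prices sum to $(\Delta_1+o(1))n$.

*Type 2, with $\nu=0$.* A twinned private swap has price $(1/(z\mu)-1)/2\ge0$. An untwinned private swap has price $0$. A common swap has price $(z^2-1)/2$ plus a surcharge, defined as follows.

Put $\alpha=1/\mu-z^2$ and $\beta=z-z^2$, so that $\alpha\ge\beta\ge0$. Consider a common edge that both copies can remove. Select the copy with fewer swaps removing it, breaking ties arbitrarily. Surcharge each of these swaps by $\alpha$ if it is twinned, and by $\beta$ if not. There are no other surcharges.

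Two swaps removing this edge from the same side have ratio $1/\mu$ and total price $z^2-1+\alpha=1/\mu-1$. Two swaps removing it from opposite sides have ratio $z$ and total price at least $z^2-1+\beta=z-1$. Kind (e) gives equality, and (3) covers all other regular outcomes.

The surcharges at an edge total $\alpha$ for each side from which both copies can remove it, plus $\beta$ if it is crossed. By Lemma 2, the sum of all prices divided by $n$ is, up to $o(1)$,
$$2\phi p^2\Big(\frac1{z\mu}-1\Big)+(1-\phi)\big[2p(z^2-1)+2p^2\alpha+2p^2q^2\beta\big]=\Delta_2 .$$

*Pairs with $\nu\ge1$.* Call a regular move *releasing* if it is a deletion or moves a hole out of $Z$. Some copy has at least $(p-o(1))n$ releasing moves. A regular outcome containing one lowers $\nu$, so its ratio is at most $K/B$, with $K$ independent of $B$. For $B>K$, these outcomes contribute at most $-p(1-K/B)+o(1)$ to the drift.

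Consider the other regular outcomes. They leave $\nu$ unchanged. If one copy is perfect, they are single generic swaps of the other copy, and have ratio at most $1$.

If both copies are near perfect, a ratio above $1$ requires kind (b), (d) or (e) on an active side with no hole in $Z$. There is at most one such side, and Lemma 2 applies to it. Up to $o(1)$, the contribution of these outcomes is bounded as follows.

- In type 0, no ratio exceeds $1$.
- In type 1, it is at most the sum of the non-negative terms of $\Delta_1$. Since $\Delta_1<0$, this is at most $pq(1-z^2)$.
- In type 2, it is at most $\phi p^2(1/(z\mu)-1)$. Since $\Delta_2<0$, this is at most $p^2(1-1/\mu)+pq(1-z^2)\le p(1-z^2)$.

So the drift is at most $-p(z^2-K/B)+o(1)$. Choose $B$ with $K/B\le z^2/2$ throughout $\mathcal K$.

In every case the drift is at most $-c_1$, for a constant $c_1\in(0,1)$. A jump has probability at most $4nr$. Hence, if $J$ counts jumps, $W(1-c_1/4)^{-J}$ is a non-negative supermartingale during the block. Stop at the $L$th jump, and note that $W$ is within constant factors of $z^\Phi$. ∎

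**Greedy Blocks.** A *greedy block* first forces at most four moves, to make both copies near perfect with all holes on active sides outside $Z$. It then runs the greedy pairing for $L$ jumps. It *fails* if the forcing fails or if one of these $L$ jumps is irregular.

**Lemma 6** *Let $\mathcal K$ be a compact set of points $(\phi,z)$ as in Lemma 4(2). There is $c>0$ such that, if $(\phi,z)\in\mathcal K$, the distance $i'$ after a greedy block satisfies*
$$E\big[z^{i'-i};\ \text{no failure}\big]\ge e^{c\sqrt n}.$$

**Proof:** Take $\lambda,\mu$ from Lemma 4(2). Put $W=z^\Phi\omega$, and set $W=0$ on failure. After the forcing, Lemmas 2 and 3 give the following numbers of outcomes, in units of $n$ and up to $o(1)$. Outcomes of ratio $1$ are omitted.

- Type 0: $\phi p$ for each active side, with ratio $1/\lambda$.
- Type 1: $\phi p^2$ with ratio $\lambda/z$; $(1-\phi)p^2$ with ratio $\lambda$; $(1-\phi)pq$ with ratio $z^2$; and, if both sides are active, $\phi p$ with ratio $\mu$.
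- Type 2: $2\phi p^2$ with ratio $1/(z\mu)$; $2(1-\phi)p^2$ with ratio $1/\mu$; $2(1-\phi)p^2q^2$ with ratio $z$; and $2(1-\phi)(pq-p^2q^2)$ with ratio at least $z^2$.

Up to $o(1)$, the three drifts are at least $\phi p(1/\lambda-1)$, $\Delta_1$ and $\Delta_2$. Each exceeds a constant $c_1>0$. So each jump multiplies $EW$ by at least $1+c_1/4$. The forcing succeeds with probability at least $r^4$ and changes $\Phi$ by at most $8$. The expectation is therefore $\Omega(r^4(1+c_1/4)^L)$. ∎

## 5 Bounding the Coupling Time

We now prove Theorem 1. Let $\eta>0$ be a small constant.

**The Lower Bound.** Let $U=[\eta,\phi^*-\eta]$ and
$$\Psi(i)=\exp\Big(-(1-\eta)\,n\int_0^{i/n}\theta\Big).$$
Cut the run of the coupling into consecutive blocks of $L$ jumps. Suppose a block starts at distance $i\in nU$ and ends at distance $i'$. Put $z=e^{-(1-\eta)\theta(i/n)}$.

We have $|i'-i|\le4L$, and $\theta$ is uniformly continuous away from $0$. Hence
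$$\Psi(i')/\Psi(i)=z^{i'-i}e^{o(\sqrt n)}.$$
By Lemma 5, $\Psi$ observed at block boundaries is a supermartingale as long as the distance is in $nU$.

By Lemma 1(3), the initial distance exceeds $\phi^*n$ with probability $1-o(1)$. For the copies to meet, the distance at some block boundary must lie in $nU$ within $4L$ of its upper end, and the subsequent boundary values must leave $nU$ at its lower end.

By optional stopping, this has probability at most
$$\exp\Big(-(1-\eta)\,n\int_U\theta+O(\sqrt n)\Big)$$
for any given boundary. At most $T$ boundaries occur in steps $1,\dots,T$. By (2), a union bound with $\eta$ small proves part 1.

**The Upper Bound.** An attempt has three stages. It is abandoned at any failure.

*Stage 1: down to $\eta n$.* Run greedy blocks until $\Phi<\eta n$, giving up after $n^2$ blocks. This time put
$$\Psi(i)=\exp\Big(-n\int_0^{i/n}(\theta+\eta)\Big),$$
and set $\Psi=0$ after a failure. Apply Lemma 6 with $z=e^{-\theta(\phi)-\eta}$ and $\phi\in[\eta,1]$. By uniform continuity, each block at least doubles $\Psi$ in expectation.

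So $2^{-j}\Psi$, where $j$ counts blocks, is a submartingale up to the end of the stage. It starts at a value of at least $e^{-(I(p)+2\eta)n}$. Its final value is at most $1$ on success, and at most $2^{-n^2}$ otherwise. Thus the stage succeeds with probability at least $\frac12e^{-(I(p)+2\eta)n}$.

*Stage 2: down to $n/\ln^2n$.* Continue with greedy blocks. Now require each of the $L$ jumps to be a regular outcome of kind (b) or (e) on the left side.

In a block starting at distance $i\ge n/\ln^2n$, Lemma 2 provides at least $p^2i-O(n^{0.9})$ such outcomes among at most $4n$. So the block meets the requirement with probability at least $r^4(p^2i/5n)^L$.

If it does, the two kinds alternate, and the distance falls by at least $(L-1)/2-8\ge L/3$. By induction on the distance, the stage succeeds with probability at least
$$\exp\Big(-3\int_0^{\eta n}\Big[\ln\frac{5n}{p^2s}+\frac4L\ln\frac1r\Big]ds\Big)=\exp\Big(-3\eta n\ln\frac{5e}{p^2\eta}-o(n)\Big).$$

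*Stage 3: meeting.* Force the $O(n/\ln^2n)$ moves of Lemma 1(2). This succeeds with probability $e^{-o(n)}$.

An attempt has polynomial expected duration. For small $\eta$ it succeeds with probability at least $e^{-(I(p)+\epsilon/2)n}$. This proves part 2. ∎

## 6 Nearly Complete Graphs

This section proves Theorem 2, and concerns the Jerrum-Sinclair chain only. Call a pair *level* if it has type 0 or if both copies are perfect. Constants in $O(\cdot)$ are now absolute.

Part 3 follows from Theorem 1. As $q\to0$, we have $\rho(z)=(1+O(q))\,qz(1+z)$, and so $I(1-q)=(3/2+O(q))\,q$. With high probability, $G(n,n,1-q)$ has minimum degree $n-(1+o(1))qn$.

### 6.1 The Lower Bound

Replacing $d$ by $\min(d,n/4)$, we may assume $d\le n/4$. Take $C$ large. By Chernoff's bound, $G(n,n,1-d/2n)$ has the following properties with positive probability: the minimum degree is at least $n-d$, and $|N(a)\setminus N(a')|\ge d/4$ for all distinct $a,a'$ on the same side. Fix such a graph.

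**Lemma 7** *Under any Markovian coupling, $\Phi$ cannot fall in a step from a level pair. From any other pair, it falls with probability at most $(4\Phi+2)r$ and rises with probability at least $(d/4-3\Phi-2)r$.*

**Proof:** We count the edges shared by $x^+$ and $y^+$.

In type 0 all swaps are generic, and Lemma 3 applies. Two simultaneous additions leave $\Phi$ unchanged. An addition by only one copy creates no shared edge, whatever the other copy does.

If both copies are perfect, a jump loses the shared edge $(*_1,*_2)$. It gains two shared edges only if both copies delete the same edge, which is then lost as well. This proves the first claim.

In any pair, each copy has at most $2\Phi+1$ moves other than common swaps and common deletions. A common move replaces a common edge $(c,v)$ and a virtual edge $(s,t)$ by $(s,v)$ and $(c,t)$.

If the other copy stays put, or makes a common move at a different edge, then nothing is gained and $\Phi$ rises. If both copies remove $(c,v)$, they gain two shared edges only if they also remove the same virtual edge. So outcomes made of common moves never lower $\Phi$. This proves the second claim.

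For the third, suppose first that both copies are near perfect, say with left holes $a\ne a'$. Then $x$ has at least $d/4-\Phi-1$ common left swaps with target in $N(a)\setminus N(a')$. These are untwinned. By Lemma 3, each raises $\Phi$ unless $y$ makes one of its at most $2\Phi+1$ non-common moves.

Suppose instead that only $x$ is perfect. Then $y$ has at least $2(n-d-1-\Phi)$ common swaps, while $x$ has $n$ moves. So $y$ makes a common swap alone with probability at least $(n-2d-2-2\Phi)r$, which is enough. ∎

For large $d$ and $\Phi\le d/600$, we have $15(4\Phi+2)\le\frac12(d/4-3\Phi-2)$. So $2^{-\Phi}$ is a supermartingale in this range. After each entry into the range, the distance reaches $0$ before leaving it with probability at most $2^{4-d/600}$.

By M. Hall's theorem [8], a bipartite graph with a perfect matching and minimum degree $k$ has at least $k!$ perfect matchings. Hence $|\Omega|\ge\lceil3n/4\rceil!$. At most $2^{n+1}\lfloor n/4\rfloor!$ states lie within distance $n/4$ of a given state. So the initial distance exceeds $d/600$ with probability $1-o(1)$.

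Therefore $\Pr[\tau\le T]\le o(1)+T\,2^{4-d/600}$, which proves part 1. ∎

### 6.2 The Upper Bound

Fix $0<\epsilon\le1$. By increasing $d$, we may assume that it is an integer larger than a suitable constant $d_0(\epsilon)$. We take $\delta$ small in terms of $\epsilon$. Let $H$ be the bipartite complement of $G$. Its degrees are at most $d$.

**The Pairing.** For near perfect pairs use the greedy pairing, and in type 0 also pair the two additions. If both copies are perfect, pair the deletions at the same right vertex, and call that vertex their target. If exactly one copy is perfect, use the empty pairing.

**Lemma 8** *From any pair, the distance falls below $5d$ in expected time $O(n^4)$.*

**Proof:** Let $V=\Phi+7\cdot\mathbf 1[\text{exactly one copy is perfect}]$, and suppose $\Phi\ge5d$.

If exactly one copy is perfect, the expected change in $V$ is at most $(6n-7n)r\le-r$.

In types 1 and 2, each split side has at least $\Phi-2d-O(1)$ outcomes of kind (e). It has at most $2d$ untwinned common swaps, counting both copies. Apart from $O(1)$ outcomes, any rise in $V$ is at most the number of such swaps made. So the expected change is again at most $-r$.

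From a level pair, $V$ does not change, and at least $\Phi-d\ge1$ outcomes lead to a non-level pair. It follows that $V+\mathbf 1[\text{level}]/(8n)$ has expected change at most $-r/(8n)$ in all cases. This quantity is non-negative and $O(n)$, and $1/r\le2n^2$. ∎

**The Potential.** Let $D$ be the set of vertices of $G$ whose partners in $x^+$ and $y^+$ differ. A level pair at distance $i$ has $i$ vertices of $D$ on each side.

Edges of $H$ inside $D$ obstruct the outcomes of kind (e), and here we have no randomness in $G$ to limit them. We therefore charge for them in the potential. Let $h\le i^2$ be their number, and let $\ell(v)$ be the number of $H$-neighbours of $v$ in $D$.

Let $\zeta(s)$ be the positive root of $\zeta(1+\zeta)=s$. For a level pair at distance $i$, put
$$z_j=e^{-\epsilon}\min(\zeta(j/d),1),\qquad f(i)=\prod_{j=1}^iz_j,\qquad \Psi=f(i)\exp\Big(-2560\,\frac{d\,h}{n\,i}\Big),$$
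with $\Psi=1$ when $i=0$.

The $z_j$ are non-decreasing, and $i/(dz_i)\ge e^\epsilon(1+z_i)$. For $1\le i\le7d$ we have
$$i\Big(\frac1{z_i}-1\Big)-d(1-z_i^2)\ge d(1-e^{-\epsilon})(e^\epsilon-1)\ge\epsilon^2d,\qquad \frac1{z_i}\le\frac{20d}i.\tag{4}$$
Since $\int_0^2\ln(1/\zeta(s))\,ds=\int_0^1(1+z)\,dz=3/2$, we also have
$$f(6d)\ge e^{-(3/2+6\epsilon)d}.\tag{5}$$

**Rounds.** A *round* starts at a level pair at distance $0<i\le7d$. It runs until the pair has ceased to be level and has become level again.

While the pair is not level, call an outcome *special* unless it is of kind (a) or (d). The round *fails* if an addition or a second special outcome occurs during this period. In that case we set $\Psi=0$.

**Lemma 9** *A round has expected duration $O(n^3)$, and multiplies $\Psi$ in expectation by at least $1+1/n$.*

**Proof:** Throughout, $D$, $h$ and $\ell$ refer to the start of the round.

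*Leaving the level pairs.* While the pair is level, the private edges do not change. The pair leaves by two moves with the same target $v\in D$. Let $P(v)$ be the distribution of this vertex, and let $J$ be the expected number of jumps up to and including the exit.

A level pair has between $n$ and $2n$ outcomes, and at most one has target $v$. So $P(v)\le J/n$.

At least $n-i-2d-1\ge n/2$ outcomes keep the pair level and put a hole at a neighbour of $v$. So from any level pair, the exit occurs through $v$ at exactly the second jump with probability at least $1/(8n)$. Summing over time gives $P(v)\ge J/(8n)$. In particular, $J\le8n$.

Since $x$ and $y$ each permute $D$, these bounds give
$$E\big[\ell(x(v))+\ell(y(v))\big]\le16\,E\,\ell(v).\tag{6}$$

*Returning.* Condition on $v$. By symmetry take $v\in V_2$. The pair now has type 1, distance $i$, and left holes $a=x(v)$ and $a'=y(v)$. Its set of disagreeing vertices is $D-v$. Outcomes of kind (a) change none of this.

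At distance $O(d)$, a pair of type 1 or 2 has $O(d)$ special outcomes. It has between $n-O(d)$ and $n$ outcomes of kind (d) on each split side. So the rest of the round has $O(1)$ expected jumps, which proves the bound on the duration.

Condition also on the pair from which the first outcome not of kind (a) is taken. This outcome is uniform among $N$ possibilities, where $n/2\le N\le2n$. For each possibility, consider the expected value of $\Psi'/\Psi-1$, where $\Psi'$ is the value at the end of the round. We bound the sum of these $N$ numbers.

An outcome of kind (d) with target $v'$ ends the round and replaces $h$ by $h-\ell(v)+\ell(v')$. There are at least $n/2$ of these, with distinct targets, and $\sum_{v'\in V_2}\ell(v')\le id$. Using $e^s\ge1+s$, they contribute at least
$$1280\,\frac{d\,\ell(v)}i-O(d^2/n).\tag{7}$$

Now consider a special outcome other than an addition, leading to distance $i'$. With probability $1-O(d/n)$, the round then ends with no further special outcome. In that case $D$ has changed in $O(1)$ vertices, so $h/i$ has changed by $O(1)$. The expected value of $\Psi'/\Psi$ is therefore at least $(1-O(d/n))f(i')/f(i)$.

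We claim that at least $i-\ell(a)-\ell(a')$ special outcomes lower the distance. At least this many $c\in D\cap V_1$ have $(a,x^+(c))\notin H$ and $(a',y^+(c))\notin H$. Each such $c$ gives its own outcome:

- If $c$ is the hole of one copy, the unpaired swap of the other copy with new hole $c$ lowers $\Phi$.
- Otherwise both copies have a swap with new hole $c$. If both swaps are generic, they form an outcome of kind (e).
- If one of the two is not generic, it inserts an edge of the other copy. It is unpaired, and it lowers $\Phi$ by itself.

Each copy has at most $d$ untwinned common swaps. Rule 4 of the greedy pairing groups these into at most $d$ outcomes, each raising $\Phi$ by at most $2$. All but $O(1)$ of the other special outcomes are swaps that do not raise $\Phi$.

Since $i/z_i=O(d)$, the special outcomes contribute at least
$$\big(i-\ell(a)-\ell(a')\big)\Big(\frac1{z_i}-1\Big)-d(1-z_i^2)-O(1+d^2/n).\tag{8}$$

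For large $d_0$ and small $\delta$, the error terms in (7) and (8) total at most $\epsilon^2d/2$. Apply (4) and divide by $N$:
$$E\Big[\frac{\Psi'}\Psi-1\ \Big|\ v\Big]\ge\frac dn\Big(\frac{\epsilon^2}4+\frac{640\,\ell(v)-40\,(\ell(a)+\ell(a'))}{i}\Big).$$
By (6), the average over $v$ is at least $\epsilon^2d/(4n)\ge1/n$. ∎

**Proof of Theorem 2(2).** An attempt first waits until $\Phi<5d$, as in Lemma 8. Since $d<n/2$, every near perfect matching has an augmenting path with at most three edges. So we can force both copies to become perfect in at most four moves. With probability at least $r^4$, this gives a level pair at distance at most $6d$. For small $\delta$, this pair has $\Psi\ge f(6d)e^{-\epsilon d/2}$.

Now run rounds until the copies meet, or a round fails, or a round ends at distance above $7d$, or $n^3$ rounds are complete. By Lemma 9, $(1+1/n)^{-j}\Psi$ is a submartingale in the number $j$ of rounds.

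Its final value is at most $1$ if the copies meet. Otherwise it is at most $f(6d)e^{-\epsilon d}+(1+1/n)^{-n^3}$. By (5), the copies meet with probability at least $\frac12e^{-(3/2+7\epsilon)d}$.

An attempt has expected duration $O(n^6)$. Repeating attempts and rescaling $\epsilon$ completes the proof. ∎

## 7 Conclusions

On random graphs of constant density, the Kumar-Ramesh bound can be raised to $e^{(I(p)-o(1))n}$ and no further. For the Jerrum-Sinclair chain, a superpolynomial bound survives whenever each vertex may miss $\omega(\log n)$ edges, and it disappears at $O(\log n)$.

The sharpness of $3/2$ is proved here only by letting $d/n$ tend to $0$ slowly. For general $\log n\ll d\ll n$, our lower bound is $e^{cd}$ with a smaller constant. It would be interesting to close this gap, and to know how the rate $I(p)$ falls when a coupling may look a limited distance into the future.

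## References

[1] D. Aldous, Random walks on finite groups and rapidly mixing Markov chains, *Séminaire de Probabilités XVII*, Lecture Notes in Mathematics 986, 1983, pp. 243-297.

[2] O. Blumberg, A coupling argument for the random transposition walk, arXiv:1109.3915, 2011.

[3] A. Z. Broder, How hard is it to marry at random? (On the approximation of the permanent), *Proceedings of the 18th ACM Symposium on Theory of Computing*, 1986, pp. 50-58.

[4] K. Burdzy and W. S. Kendall, Efficient Markovian couplings: examples and counterexamples, *Annals of Applied Probability* 10, 2000, pp. 362-409.

[5] S. B. Connor and S. D. Jacka, Optimal co-adapted coupling for the symmetric random walk on the hypercube, *Journal of Applied Probability* 45, 2008, pp. 703-713.

[6] V. Guruswami, Rapidly mixing Markov chains: a comparison of techniques, 2000, arXiv:1603.01512.

[7] B. Hajek, Hitting-time and occupation-time bounds implied by drift analysis with applications, *Advances in Applied Probability* 14, 1982, pp. 502-525.

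[8] M. Hall, Distinct representatives of subsets, *Bulletin of the American Mathematical Society* 54, 1948, pp. 922-926.

[9] T. P. Hayes and E. Vigoda, A non-Markovian coupling for randomly sampling colorings, *Proceedings of the 44th IEEE Symposium on Foundations of Computer Science*, 2003, pp. 618-627.

[10] S. Janson, The numbers of spanning trees, Hamilton cycles and perfect matchings in a random graph, *Combinatorics, Probability and Computing* 3, 1994, pp. 97-126.

[11] M. Jerrum and A. Sinclair, Approximating the permanent, *SIAM Journal on Computing* 18, 1989, pp. 1149-1178.

[12] V. S. Anil Kumar and H. Ramesh, Markovian coupling vs. conductance for the Jerrum-Sinclair chain, *Proceedings of the 40th IEEE Symposium on Foundations of Computer Science*, 1999. Journal version in *Random Structures and Algorithms* 18, 2001, pp. 1-17.

[13] C. McDiarmid, On the method of bounded differences, *Surveys in Combinatorics*, Cambridge University Press, 1989, pp. 148-188.

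[14] M. Mihail, On coupling and the approximation of the permanent, *Information Processing Letters* 30, 1989, pp. 91-95.

[15] V. Moulos, Bicausal optimal transport for Markov chains via dynamic programming, arXiv:2010.06831, 2020.
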